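# Transformers Trained via Gradient Flow Provably Take a Content Shortcut to Positional Teacher Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of transformer training often let attention depend on positions alone, because the other parameter blocks barely move. We ask whether these small blocks can really be ignored. We train every block of a one-layer softmax transformer by gradient flow on linear teachers of large effective rank, including convolution with average pooling and graph convolution. We prove global convergence with tight rates, and we confirm that the content block stays small in norm. Yet for a long time it is this block, not the positional one, that makes each token attend to itself. The training error becomes small in a time independent of the token dimension $d$, while the error on rescaled inputs stays of constant order until time $\omega^{-1}d\log\log d$, for an explicit constant $\omega$. It then falls within a window of length $O(d)$. For isotropic token-wise teachers, the positional block stays near zero for a time exponential in $d$.

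## 1 Introduction

A self-attention layer (Vaswani et al., 2017) can relate two tokens through their positions or through their contents. The two mechanisms may agree on the training distribution and disagree elsewhere, so it matters which one training selects.

Several works study targets that depend on position alone. Jelassi et al. (2022) showed that positional attention learns patch association. Wang et al. (2024) analyzed sparse token selection, and Zhang et al. (2025) analyzed group-sparse classification. Zhang et al. (2026) introduced a class of bilinear teachers that contains convolution and graph convolution layers. They proved that a "position-only" transformer learns this class and generalizes to every test distribution with bounded second moments. To motivate that model, they trained the full transformer numerically, observed that the remaining blocks hardly change, and regarded the two models as essentially equivalent.

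Their convolution and graph convolution teachers share a special feature: every token attends to itself. This one positional relation can also be read from content, because a high-dimensional token is far more similar to itself than to any other token. We therefore ask: *in which block does the full transformer store the teacher's self-loops?*

Our contributions are the following.

- We prove global convergence from zero initialization with all blocks trained, with matching upper and lower bounds on the loss (Theorem 3.1). To our knowledge, guarantees for these teachers were previously limited to position-only attention.
- We show that the self-loops are first stored in the content block and only later move to the positional block. Out-of-distribution (OOD) generalization is delayed until time $\omega^{-1}d\log\log d+O(d)$ (Theorem 3.2). The position-only dynamics does not depend on $d$ at all.
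- For token-wise teachers, we prove that the delay is exponential in $d$ (Theorem 3.3).

## 2 Problem setup

We use the linear teachers of Zhang et al. (2026). For $X=[x_1,\dots,x_D]\in\mathbb R^{d\times D}$, let
$$f^*(X)=V^*XS^*,\qquad V^*\in\mathbb R^{M\times d}.$$
Column $i$ of $S^*$ is $\mathbf 1_{\mathcal N_i}/K$, where $|\mathcal N_i|=K<D$. We assume that $i\in\mathcal N_i$ for every $i$.

**Example 2.1 (Convolution with average pooling).** The rows of $V^*$ are the kernels, and $\mathcal N_i$ is the pooling group of patch $i$.

**Example 2.2 (Graph convolution on a regular graph).** The set $\mathcal N_i$ consists of node $i$ and its $K-1$ neighbors (Kipf and Welling, 2017).

**Example 2.3 (Token-wise layer).** For $K=1$ we have $S^*=I$ and $f^*(X)=V^*X$.

**One-layer transformer.** Let $P\in\mathbb R^{D\times D}$ be an orthogonal positional encoding, and let $Z=[X^\top,P^\top]^\top$. The student is
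$$\mathrm{TF}(X)=[W_V,\ U]\,Z\,\mathcal S\Big(\frac{Z^\top W_{KQ}Z}{\sqrt\tau}\Big),\qquad W_{KQ}=\begin{pmatrix}W_{xx}&W_{xp}\\W_{px}&W_{pp}\end{pmatrix},$$
where $\mathcal S$ is the column-wise softmax. The position-only model freezes $U,W_{xx},W_{xp},W_{px}$ at zero.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $V^{*\top}V^*/\|V^*\|_F^2$. Define
$$R=\Big(\sum_k\lambda_k^2\Big)^{-1}\le d,\qquad \gamma=\frac{\|V^*\|_F^2}{\tau}.$$
Thus $R$ is the effective rank of $V^*$. **We treat $D$, $K$ and $\gamma$ as fixed, and hidden constants depend only on them.** This covers the choice $\tau=D$ of Zhang et al. (2026) with $\|V^*\|_F$ fixed. It also covers the standard choice $\tau=d$ with orthogonal $V^*$, for which $\gamma=1$ and $R=d$.

## 3 Main results

The entries of $X$ are independent standard Gaussians. The label $Y$ is $f^*(X)$ plus independent centered noise of finite variance. All blocks start at zero and follow gradient flow on $\frac12\mathbb E\|Y-\mathrm{TF}(X)\|_F^2$. For $\rho>0$, let
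$$\mathrm{Err}_\rho(t)=\frac{\mathbb E\|\mathrm{TF}(\rho X)-f^*(\rho X)\|_F^2}{\rho^2D\|V^*\|_F^2}.$$
Then $\mathrm{Err}_1$ is the normalized excess training loss, and the zero predictor has error $1/K$. We track
$$\Theta=\frac{P^\top W_{pp}P}{\sqrt\tau},\qquad \beta=\frac{\operatorname{tr}W_{xx}}{\sqrt\tau}.$$
The matrix $\Theta$ holds the positional logits. The scalar $\beta$ is the mean logit that content gives to a token attending to itself. For $K\ge2$, put
$$\alpha=\frac{D-K}{2(D-1)},\qquad \omega=\frac{\gamma D(K^2-1)}{(D-1)K^3},\qquad T^*=\frac{d\log\log d}{\omega},\qquad \Lambda(t)=\alpha e^{-\omega t/d}\log(t\wedge d).$$

**Theorem 3.1.** Let $2\le K<D$. There are constants $R_0,T_0$ such that the following hold whenever $R\ge R_0$.

1. The blocks $U,W_{xp},W_{px}$ remain zero, and $\|W_{xx}\|_F\le O(R^{-1/2})\,\|W_{pp}\|_F$ for all $t\ge T_0$.
2. For $T_0\le t\le T^*$, we have $\beta=\Omega(1)$ and
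$$\beta=\Lambda(t)+O\big(\log(2+\Lambda(t))\big),\qquad \mathrm{Err}_1\asymp\frac1t+\frac{\beta^2}{d}.$$
3. For $t\ge T^*$, with $n=d+t-T^*$,
$$\beta\asymp\frac dn,\qquad \mathrm{Err}_1\asymp\frac1n.$$

The first conclusion agrees with the experiment of Zhang et al. (2026): the content block is negligible in norm. The second shows that its effect on the logits nevertheless grows to order $\log d$. The training error gives little sign of this, since it is $O(1/t+\log^2d/d)$ throughout. Rescaling the inputs reveals it.

**Theorem 3.2.** Fix $\rho>0$ with $\rho\ne1$. In the setting of Theorem 3.1, with all constants now allowed to depend on $\rho$, the following hold.

1. We have $\mathrm{Err}_\rho\asymp1$ for $T_0\le t\le T^*$, and $\mathrm{Err}_\rho\asymp d^2/n^2+1/n$ for $t\ge T^*$.
2. Suppose that $R\to\infty$, $t\to\infty$ and $(T^*-t)/d\to\infty$. Then $\mathrm{Err}_1\to0$, but
$$\mathcal S(\Theta)\to\frac{KS^*-I}{K-1},\qquad \mathrm{Err}_\rho\to\begin{cases}\dfrac{K-1}{K},&\rho>1,\\[2mm] \dfrac1{K(K-1)},&\rho<1.\end{cases}$$
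3. For $t\ge T^*$ and every input $\tilde X$,
$$\|\mathrm{TF}(\tilde X)-f^*(\tilde X)\|_F\le O\Big(\frac1{\sqrt n}+\frac{d+\|\tilde X\|_F^2}{n}\Big)\|V^*\tilde X\|_F.$$

So the positional block first learns the teacher's graph *with its self-loops removed*. During this period the model does no pooling on enlarged inputs, and for $K\ge3$ it does worse there than the zero predictor. On shrunken inputs it averages over the neighbors only.

For fixed small $\epsilon$ and large $R$, the training error falls below $\epsilon$ in time $O(1/\epsilon)$. The OOD error does so only at time $T^*+O(d/\sqrt\epsilon)$. In the position-only model the two errors are equal, and they tend to zero independently of $d$ (Appendix C).

The rate $\omega$ vanishes at $K=1$, and the delay is then much longer.

**Theorem 3.3.** Let $K=1<D$, and let $V^{*\top}V^*$ be a positive multiple of $I_d$. For every $\epsilon\in(0,1)$ there are $\kappa,C,T_0,d_0>0$, depending only on $D,\gamma,\epsilon$, such that the following hold for $d\ge d_0$ and $T_0\le t\le e^{\kappa d}$.

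1. $\mathrm{Err}_1\le C\big(e^{-\kappa t}+1/(td)\big)$.
2. $\|\Theta\|_F\le\epsilon$.
3. If $\|x\|^2\ge d/2$ and $\tilde X=[x,2x,\dots,2x]$, then $\|\mathrm{TF}(\tilde X)-f^*(\tilde X)\|_F\ge\frac12\|V^*x\|$.

## 4 Proof sketch of Theorem 3.1

This section is informal. The proof is in Appendix D.

**Step 1. Content learns the self-loop first.** By symmetry, $W_{xx}/\sqrt\tau$ is diagonal in a fixed basis, with entries $b_k$. Each $b_k$ raises the mean self-logit as much as the positional self-logit $\theta_0$ does. Hence $\beta=\sum_kb_k$ moves of order $d$ times faster than $\theta_0$. To suppress the tokens outside $\mathcal N_i$, the logit gap must grow like $\frac12\log t$. The self-logit keeps pace through $\beta\approx\alpha\log t$.

**Step 2. Fluctuations act as weight decay.** The content logits have variance of order $\beta^2/d$. When $K\ge2$, they disturb the equal weights inside $\mathcal N_i$ and add about $\mu\beta^2/(2d)$ to the loss of each column, where $\mu=(K^2-1)/K^3$. This penalty transfers the self-logit from $\beta$ to $\theta_0$ at rate $\omega/d$.

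**Step 3. The transition time.** The transfer starts from $\beta\approx\alpha\log d$. It therefore takes time $\omega^{-1}d\log\log d$ to bring $\beta$ down to a constant.

## 5 Conclusions and limitations

A block that is small in norm can determine what a transformer computes. For the teachers studied here with $K\ge2$, the position-only model predicts the correct limit but misses a long period of OOD failure.

Our results require linear teachers with all self-loops, Gaussian data, fixed $\gamma$, and an effective rank that is large in terms of $D,K,\gamma$. ReLU teachers and low-rank teachers remain open. We analyze gradient flow and give no explicit step size for gradient descent. Theorem 3.3 gives only a lower bound on the delay.

## A Notation

The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. A subscript $T$, as in $C_T$ or $O_T$, allows dependence on a time horizon $T$. We write $A\asymp B$ when $\kappa B\le A\le CB$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\partial^+$ is the upper right time derivative. We set $\delta=R^{-1/2}\ge d^{-1/2}$, so small $\delta$ forces large $d$.

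## B Additional related works

**Position and content.** Cui et al. (2024) found a transition between positional and semantic minimizers of a low-rank attention model as the sample size grows. Arnaboldi et al. (2025) studied SGD in related models. Our teacher is purely positional, and our transition occurs in training time. Trockman and Kolter (2023) observed an identity component in the key-query products of pretrained vision transformers.

**Delayed generalization.** Grokking (Power et al., 2022) has been explained by fast fitting followed by a slow phase driven by weight decay (Lyu et al., 2024; Boursier et al., 2025). Li et al. (2022) analyzed a similar drift driven by SGD noise. We borrow this two-time-scale picture, as well as the idea that noise acts as a quadratic penalty (Bishop, 1995). Our flow has no added regularizer. Its logits also diverge, which the boundedness assumption of Boursier et al. excludes and which causes the factor $\log\log d$.

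## C Comparison with Wang et al. (2024) and Zhang et al. (2026)

Both works use symmetry to reduce training to a few scalars and compare the value coefficient with a moving equilibrium. We use both ideas.

In the one-hot setting of Wang et al., the content blocks provably stay at zero. Their query has zero content and is not among the keys, so the shortcut is unavailable.

Zhang et al. allow nonlinear activations and assume that $D$ is large in terms of $M$ and $K$. Their theorems concern the position-only model and do not conflict with ours. That model corresponds to setting $b\equiv0$ in (1) below, which gives $\dot c=-D\bar r$ and $\dot\theta=-\gamma cJr$. These equations do not involve $d$, and $\mathrm{Err}_\rho=\|r\|^2$ for every $\rho$. The proof of Lemma D.4, in which $a\equiv0$ now excludes the saddle, shows that $r\to0$.

## D Proof of Theorem 3.1

### D.1 Gradient flow equations

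Let $o_1,\dots,o_d$ be orthonormal eigenvectors belonging to $\lambda_1,\dots,\lambda_d$. Lemmas D.1–D.4 allow $K=1$.

**Lemma D.1.** At all times, $U,W_{xp},W_{px}$ vanish, and
$$W_V=V^*\sum_kc_ko_ko_k^\top,\qquad W_{xx}=\sqrt\tau\sum_kb_ko_ko_k^\top.$$
The entry $\Theta_{ji}$ takes one value $\theta_0$ for $j=i$, one value $\theta_1$ for $j\in\mathcal N_i\setminus\{i\}$, and one value $\theta_2$ for $j\notin\mathcal N_i$.

*Proof.* The loss is smooth and bounded below, so the flow is unique and exists for all time.

Work in singular bases of $V^*$, and let $O,O'$ be diagonal sign matrices with $O'V^*=V^*O$. Applying $O$ to the features and $O'$ to the outputs induces an isometry of the parameters that preserves the excess loss and fixes the origin. The trajectory is therefore fixed by all these isometries. This gives the first sentence.

The tokens are exchangeable, so all columns have the same loss up to relabeling. That loss is symmetric within each of the three classes of tokens. Hence the gradient preserves the stated form of $\Theta$. ∎

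Fix a column $i$. Let $\theta,s^*,\mathbf e$ be the $i$-th columns of $\Theta,S^*,I_D$. On vectors in $\mathbb R^D$, the subscripts $0,1,2$ refer to the three classes. The vectors $\xi_k=X^\top o_k$ are independent standard Gaussians. Define
$$y_k=\xi_{k,0}\,\xi_k-\mathbf e,\quad \zeta=\sum_kb_ky_k,\quad \phi=\theta+\beta\mathbf e,\quad s=\mathcal S(\phi),\quad \hat s=\mathcal S(\phi+\zeta).$$
Each $y_k$ is centered with covariance $\Sigma=I+\mathbf e\mathbf e^\top$. The vector $\hat s$ is the actual attention column, and
$$\ell:=\tfrac12\mathrm{Err}_1=\tfrac12\sum_k\lambda_k\mathbb E\langle\xi_k,c_k\hat s-s^*\rangle^2.$$

Let $J(\cdot)$ be the softmax Jacobian, with $J=J(\phi)=\operatorname{diag}(s)-ss^\top$. Put
$$\psi_l(\cdot)=c_lJ(\cdot)\,\xi_l\xi_l^\top(c_l\mathcal S(\cdot)-s^*),\qquad \psi=\sum_l\lambda_l\psi_l(\phi+\zeta),$$
$$p=\mathbb E\psi,\qquad q_k=\mathbb E\langle y_k,\psi\rangle,\qquad Q=\sum_kq_k.$$
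By the chain rule,
$$\dot\theta=-\gamma p,\qquad \dot b_k=-\gamma D(p_0+q_k),\qquad \dot c_k=-D\,\mathbb E\big[\langle\xi_k,\hat s\rangle\langle\xi_k,c_k\hat s-s^*\rangle\big].\tag{1}$$
If $\lambda_k=0$, we use the last equation to define $c_k$. The entries of $\theta$ sum to zero. Moreover $\ell(0)=1/(2K)$, and
$$-\dot\ell=\gamma\|p\|^2+\frac1D\sum_k\lambda_k\dot c_k^2+\gamma D\sum_k(p_0+q_k)^2.\tag{2}$$

We compare all the $c_k$ with one scalar $c$, defined by
$$\dot c=-D\bar r,\qquad c(0)=0,\qquad r=cs-s^*,\qquad \bar r=\langle s,r\rangle.$$
Since $\|s\|^2\ge1/D$ and $\langle s,s^*\rangle\le1/K$, we have $0\le c\le D/K$. Finally, set
$$\iota=\max_k|c_k-c|,\qquad m=c+\iota,\qquad v=\|b-(\beta/d)\mathbf 1\|,\qquad \chi=\|b\|^2+\|b\|_\infty.$$
Note that $\|b\|^2=v^2+\beta^2/d$.

**Lemma D.2.** There is $\eta_0>0$ such that, whenever $\|b\|\le\eta_0$ and $\iota\le1$,
$$p_j=cs_j(r_j-\bar r)+O\big(s_j(1-s_j)(m\chi+\iota)\big),\qquad 2\ell=\|r\|^2+O(\chi+\iota),\tag{3}$$
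$$\dot c_k=-D\bar r+O(\chi+\iota),\qquad \partial^+\iota\le-\iota+C\chi.\tag{4}$$
Moreover, with $\Delta=|r_0|+|\bar r|+\chi+\iota$,
$$Q=\hat\mu\beta+O\big(m(1-s_0)\Delta\big),\qquad \partial^+v\le-\gamma D\hat\mu v+C\big(v^2+\beta^2/d+\delta\Delta\big).\tag{5}$$
Here $|\hat\mu|\le Cm(1-s_0)$ and $\hat\mu=\mu+O(\|r\|+\chi+\iota)$, where $\mu=(K^2-1)/K^3$.

*Proof.* Each entry in row $j$ of $J(\cdot)$ is a linear combination of products $\mathcal S_j\mathcal S_l$ with $l\ne j$. So these entries and their derivatives are $O(\mathcal S_j(1-\mathcal S_j))$, and hence $O(1-\mathcal S_0)$. Lemma G.1(i) now gives (3) and
$$\dot c_k=-D\big(c_k\|s\|^2-\langle s,s^*\rangle\big)+O(\chi).$$
This implies (4), because $D\|s\|^2\ge1$.

Define $\mu_l=\operatorname{tr}[\Sigma\,\mathbb E\nabla\psi_l(\phi+\zeta)]$ and $\hat\mu=\sum_l\lambda_l\mu_l$. By Lemma G.1(i), we have $|\mu_l|\le Cm(1-s_0)$ and
$$\hat\mu=c^2\operatorname{tr}(\Sigma J^2)+O(\|r\|+\chi+\iota).$$
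Since $c-1=\mathbf 1^\top r$, we have $|c-1|+\|s-s^*\|=O(\|r\|)$. At $s=s^*$, the matrix $KJ$ is the projection onto the mean-zero vectors supported on $\mathcal N_i$. There $\operatorname{tr}(\Sigma J^2)=\frac{K-1}{K^2}+\frac{K-1}{K^3}=\mu$.

For $l\ne k$, Lemma G.1(ii) gives
$$\mathbb E\langle y_k,\psi_l(\phi+\zeta)\rangle=\mu_lb_k+O\big(m(1-s_0)b_k^2\big).$$
For $l=k$, the Gaussian fourth-moment formula gives
$$\mathbb E\langle y_k,J\xi_k\xi_k^\top r\rangle=r_0\operatorname{tr}J+s_0(r_0-\bar r).$$
Also $r_0-\bar r=\sum_js_j(r_0-r_j)$, so this expectation is both $O(1-s_0)$ and $O(|r_0|+|\bar r|)$. If $1-s_0\ge1/4$, the second bound makes it $O((1-s_0)\Delta)$. If $1-s_0<1/4$ and $K\ge2$, the first bound does so unless $\Delta$ is small. To cover that case and the case $K=1$, we adopt the convention that **$\Delta$ is replaced by $1$ whenever $s_0>3/4$**. The sharper form of (5) is used only near $s=s^*$ with $K\ge2$, where $s_0<3/4$.

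With this convention, Lemma G.1(i) bounds the $l=k$ term by $O(m(1-s_0)\Delta)$. Hence
$$q_k=\hat\mu b_k+O\big(m(1-s_0)(b_k^2+\lambda_k\Delta)\big).$$
Summing over $k$ gives the first part of (5). Projecting (1) orthogonally to $\mathbf 1$, and using $\|\lambda\|=\delta$, gives the second. ∎

### D.2 Reaching small loss

The following combination cancels the fast term $dp_0$ in $\dot\beta$:
$$w=\theta_0-\frac{\beta}{Dd},\qquad \dot w=\frac{\gamma Q}{d}.\tag{6}$$

**Lemma D.3.** Fix $T$. If $\delta$ is small enough in terms of $T$, then on $[0,T]$,
$$\|\theta\|\le Ct,\quad |\beta|\le C_T\log d,\quad |w|+|\theta_0|\le C_T\frac{\log d}{d},\quad v+\chi\le C_T\delta,\quad \iota\le C_T\delta\,(t\wedge1).$$

*Proof.* Work up to the first time at which $\|b\|=\eta_0$ or $\iota=1$. By (3), $|p_j|\le Cs_j(1-s_j)$. Thus $\|\theta\|\le Ct$ and $|p_0|\le C_Te^{-|\beta|}$. With (5), this gives
$$|\dot\beta|\le C_T\,d\,e^{-|\beta|}+C(1+|\beta|).$$
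The first term is at most $C_T$ when $|\beta|\ge\log d$, so $|\beta|\le C_T\log d$. Equation (6) now bounds $w$ and $\theta_0$.

Since $\beta^2/d\le C_T\delta$, Grönwall's inequality in (5) bounds $v$, and hence $\chi$. Then (4) bounds $\iota$. For small $\delta$, the stopping time is not reached. ∎

For $K\ge2$, define $a=\log(s_0/s_1)$ and $g=\log(s_1/s_2)$. From (1),
$$\dot a=-\gamma(Dd+1)p_0+\gamma p_1-\gamma DQ,\qquad \dot g=\gamma(p_2-p_1).\tag{7}$$
We also use the identity
$$r_0-\bar r=(K-1)cs_1(s_0-s_1)+(D-K)s_2\big(c(s_0-s_2)-1/K\big).\tag{8}$$

**Lemma D.4.** For every $\eta>0$ there is $T_\eta$ with the following property. For each $T\ge T_\eta$ and all $\delta$ small enough in terms of $T$ and $\eta$, we have $\|r\|\le\eta$ on $[T_\eta,T]$.

*Proof.* First let $K\ge2$.

*A lower bound on $g$.* The main term of $p_2-p_1$ in (3) is
$$c\big[s_1/K+(s_2-s_1)(c(s_1+s_2)-\bar r)\big]\ge-C|g|.$$
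Thus $\dot g\ge-C|g|-C_T\delta$, and $g\ge-1$ on $[0,T]$. It follows that $s_2\le3s_1$, that $\langle s,s^*\rangle\ge\kappa$, and that $c\ge\kappa(t\wedge1)$. Hence $\iota\le C_T\delta c$ and $m\le2c$. Equations (3) and (5) become
$$p_0=cs_0\big[r_0-\bar r+O_T(\delta s_1)\big],\qquad \|p\|\le Ccs_1,\qquad |Q|\le C_Tcs_1\log d.\tag{9}$$

*A lower bound on $a$.* Suppose that $a$ first reaches $-\log(2D)$ at some $t>0$. Then $s_1\ge1/(3D)$ and $cs_0\le1/(2K)$, so (8) gives $r_0-\bar r\le-\kappa(c+s_2)$. We have $s_2\ge\kappa$ if $t\le1$, and $c\ge\kappa$ if $t\ge1$. Hence $\dot a\ge c(\kappa d-C_T\log d)>0$, a contradiction.

*The only saddle.* The pair $(c,s)$ therefore stays in the compact set
$$\mathcal K=\{0\le c\le D/K,\ \ s_2\le3s_1,\ \ s_1\le2Ds_0\}.$$
Suppose that $\bar r$ and all the $cs_j(r_j-\bar r)$ vanish at a point of $\mathcal K$. Then $c>0$, $s_2=0$, $cs_0=1/K$ and $cs_1\in\{0,1/K\}$. So either $r=0$, or $(c,s)=(1/K,\mathbf e)$.

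By (8), we have $r_0-\bar r\ge s_1/4$ on a fixed relatively open neighborhood $\mathcal U\subset\mathcal K$ of the second point. Since $e^a=s_0/s_1$, equations (7) and (9) give
$$\tfrac{\mathrm d}{\mathrm dt}e^a\le-\kappa d\ \text{ on }\mathcal U,\qquad \tfrac{\mathrm d}{\mathrm dt}e^a\le Cd\ \text{ on }\mathcal K.$$
These constants do not depend on $T$. As $e^a>0$, the times spent inside and outside $\mathcal U$ up to any moment satisfy $T_{\rm in}\le C(1+T_{\rm out})$.

*Descent.* Outside $\mathcal U$, as long as $\|r\|\ge\eta/2$, compactness and (2)–(4) bound $-\dot\ell$ below by a positive constant depending on $\eta$ but not on $T$. This bounds $T_{\rm out}$, and hence $T_{\rm in}$. So $\|r\|<\eta/2$ at some time before a constant $T_\eta$. The claim follows because $\ell$ is nonincreasing and $2\ell=\|r\|^2+O_T(\delta)$.

For $K=1$, Lemma D.3 gives $\theta=O_T(\delta)$. While $\beta\ge-1$, we have $s_0\ge\kappa$ and $c\ge\kappa(t\wedge1)$. At $\beta=-1$ we would have $s_0<s_2$, so (8) gives $r_0-\bar r\le-\kappa$, and $\dot\beta>0$ as above. Thus $s_0\ge\kappa$ throughout. On this set the only critical point is $r=0$, and the descent step applies directly. ∎

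### D.3 Fast and slow variables

From now on $K\ge2$. Define
$$\varepsilon=e^{-g},\qquad h=c-1-\frac{D-K}{K}\varepsilon,\qquad \sigma_0=\varepsilon^2+\frac{|\beta|+\beta^2}{d}.$$
Direct calculation gives
$$r_1=s_1\Big(h-\frac{e^a-1}{K}\Big),\qquad r_0=r_1+cs_1(e^a-1),\qquad r_2=\varepsilon\Big(\frac1K+r_1\Big).\tag{10}$$
In particular, $\|r\|\asymp\varepsilon+|a|+|h|$ whenever either side is small.

**Lemma D.5.** There are constants $A\ge1$ and $C_1,\kappa_1,\eta_1>0$ with the following property. Let
$$N=\max\{A^3v,\ A^2\iota,\ A|a|,\ |h|\},$$
and suppose that $\|r\|,v,\iota,\sigma_0,\delta\le\eta_1$. Then $N\ge C_1\sigma_0$ implies $\partial^+N\le-\kappa_1N$. Moreover,
$$p_2=\varepsilon^2/K^2+O\big(\varepsilon(N+\sigma_0)\big),\qquad Q=\hat\mu\beta+O(N+\sigma_0).\tag{11}$$

*Proof.* Let $N_0=v+\iota+|a|+|h|\le4N$. By (10), there are coefficients $k_1,k_2\asymp1$ such that
$$\bar r=k_1h+O(|a|+\varepsilon^2),\qquad r_0-\bar r=k_2a+O(\varepsilon^2+\varepsilon N_0).$$
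Since $\chi\le\sigma_0+2v$, Lemma D.2 gives (11) and $\|p\|=O(N_0+\sigma_0)$.

Now use (4), (5), (7) and $\dot h=-D\bar r+\frac{D-K}{K}\varepsilon\dot g$. We obtain
$$\begin{aligned}
\partial^+v&\le-\kappa v+C(\sigma_0+\eta_1N_0),\\
\partial^+\iota&\le-\iota+C(v+\sigma_0),\\
d^{-1}\partial^+|a|&\le-\kappa|a|+C(v+\iota+\sigma_0+\eta_1N_0),\\
\partial^+|h|&\le-\kappa|h|+C(|a|+\sigma_0+\eta_1N_0).
\end{aligned}$$
Consider a component that attains the maximum defining $N$. Its right-hand side, multiplied by its weight, is at most
$$-\kappa N+CN/A+CA^3(\sigma_0+\eta_1N).$$
Choose $A$ large, then $\eta_1$ small and $C_1$ large. This expression is then at most $-\kappa N/2$. The factor $d$ in the third line only speeds up the decrease. ∎

Let $u=-\theta_2$, and define the slow variables
$$G=\frac{(D-1)u-w}{K-1},\qquad B=\frac{(D-K)u-Kw}{K-1}.$$
Since the entries of $\theta$ sum to zero,
$$g=G-\frac{\beta}{(K-1)Dd},\qquad \Big(1+\frac{K}{(K-1)Dd}\Big)\beta=B+a.\tag{12}$$
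The definitions also give
$$B=2\alpha G-\frac{D}{D-1}w,\qquad G-B=u+w,\qquad KG-B=Du.\tag{13}$$
Set $z=\mu K^2Be^{2G}/d$ and $\sigma=e^{-2G}(1+B)$.

**Lemma D.6.** There is a constant $C_2$ with the following property. For every sufficiently large constant $G_0$ there is $T_0\ge1$ such that, for small $\delta$ and all $t\ge T_0$,
$$G>G_0,\qquad 0<B<G,\qquad z<D,\qquad N<C_2\sigma.\tag{14}$$
Also $B(T_0)>1$, and for $t\ge T_0$,
$$B\le\log d,\qquad \sigma_0=O(\sigma),\qquad \beta=B+O(\sigma),\qquad Q=\mu B\big(1+O(e^{-G})\big)+O(\sigma).\tag{15}$$
Finally, with $\gamma'=\gamma/(K^2(K-1))$ and error terms $|E_1|,|E_2|\le1/4$,
$$\dot u\asymp e^{-2G},\qquad \dot G=\gamma'e^{-2G}(D-1-z+E_1),\qquad \dot B=\gamma'e^{-2G}(D-K-Kz+E_2).\tag{16}$$

*Proof.* We choose the constants in the order $C_2$, $G_0$, $T_0$, and then the bound on $\delta$.

*Consequences of (14).* Assume the non-strict form of (14). If $G\le\log d$, then $B\le\log d$. Otherwise $z\le D$ gives $B\le C/d$. For large $G_0$ we have
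$$N\le C_2(1+G)e^{-2G}\le e^{-G}/2.$$
By (12), $|\beta|\le B+N$ and $g=G+O(\log d/d)$. Since $B/d\le Ce^{-2G}$,
$$\sigma_0\le2e^{-2G}+(B+N)(2+B)/d\le C_3\sigma,$$
where $C_3$ does not depend on $C_2$ once $d$ is large. Fix $C_2=C_1\max\{4,C_3\}$.

Lemma D.5 now applies, and (11) and (12) give (15). They also give
$$\dot u=\frac{\gamma e^{-2G}}{K^2}(1+E_3),\qquad \dot w=\frac{\gamma e^{-2G}}{K^2}(z+E_4),$$
where $|E_3|+|E_4|=O\big((1+G)e^{-G}+\log d/d\big)$. This proves (16) and shows that $\dot u+\dot w>0$.

*Invariance.* We check that no boundary of (14) can be reached from inside.

- At $G=G_0$, we have $z\le CG_0e^{2G_0}/d$, so $\dot G>0$.
- At $B=0$, we have $\dot B>0$.
- The difference $G-B=u+w$ is increasing.
- At $z=D$, both $G$ and $B$ decrease, so $z$ decreases.
- At $N=C_2\sigma$, Lemma D.5 gives decay of $N$ at rate $\kappa_1$, while $|\dot\sigma|/\sigma\le Ce^{-2G_0}<\kappa_1$.

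*Entry.* Take $\eta\le\eta_1$ in Lemma D.4 so small that $g\ge G_0+1$ and $|\dot g|\le\kappa_1/4$ on $[T_\eta,T]$. By Lemma D.3, $\varepsilon\ge e^{-CT}$ there, so $\sigma_0\le2\varepsilon^2$ for small $\delta$.

By Lemma D.5, the ratio $N/\varepsilon^2$ decays at exponential rate $\kappa_1/2$ while it exceeds $2C_1$. Its value at $T_\eta$ is bounded independently of $T$. Hence $N\le2C_1\varepsilon^2$ at a constant time $T=T_0$.

At that time $G=O(1)$ and $w=O(\log d/d)$. Since $0<2\alpha<1$, equation (13) gives $1<B<G$ and $z=O(1/d)$. So (14) holds at $T_0$. ∎

### D.4 Three phases of training

*Proof of Theorem 3.1.* We first solve for $G$ and $B$.

**Phase 1: the shortcut grows.** By (16), $\frac{\mathrm d}{\mathrm dt}e^{2G}\le C$. So $e^{2G}\le Ct$ and $z\le Ct\log d/d$ for all $t\ge T_0$. Let $t_1=\kappa d/\log d$, with $\kappa$ so small that $z\le1/(2K)$ up to $t_1$.

On $[T_0,t_1]$, equation (16) shows that $B$ increases and that $e^{2G}\asymp t$. Also $w=O(1)$, because $|\dot w|\le C\log d/d$. By (13),
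$$B=\alpha\log t+O(1)=\Lambda(t)+O(1).$$
In particular $z(t_1)\asymp1$. Equation (16) shows that $z$ increases whenever $z\le1/(2K)$. Therefore
$$e^{-2G}\asymp B/d\qquad\text{for all }t\ge t_1.\tag{17}$$

**Phase 2: the self-loop is transferred.** Let $H=\alpha\log d-\frac{D}{D-1}w$, and note that $\omega=\gamma\mu D/(D-1)$. For $t\ge t_1$, equations (6), (13), (15) and (17) give
$$H=B+\alpha\log B+O(1),\qquad \dot H=-\frac{\omega B}{d}\Big(1+O\big(\sqrt{\log d/d}\big)\Big).$$
Fix a large constant $H_0$. While $H\ge H_0$, we have $B=H+O(\log H)\ge H/2$. So $H$ decreases from $H(t_1)=\alpha\log d+O(1)$ and reaches $H_0$ at a finite time $t_2$. Separating variables on $[t_1,t_2]$ yields
$$\frac{\omega(t-t_1)}{d}=\int_{H(t)}^{H(t_1)}\Big(\frac1y+O\Big(\frac{\log y}{y^2}\Big)\Big)\mathrm dy=\log\frac{H(t_1)}{H(t)}+O\Big(\frac{\log H(t)}{H(t)}\Big).$$
Since $t_1/d=O(1/\log d)$, we obtain
$$\alpha e^{-\omega t/d}\log d=H+O(\log H).$$
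For $t_1\le t\le d$, replacing $\log d$ by $\log t$ costs $O(\log\log d)=O(\log H)$. Thus $B=\Lambda+O(\log(2+\Lambda))$ on $[t_1,t_2]$. Setting $H=H_0$ gives $t_2=T^*+O(d)$.

**Phase 3: convergence.** For $t\ge t_2$ we have $H\le H_0$, so $B=O(1)$. By (13), $e^{2G}\asymp e^{2Du/K}$. By (16), the derivative of $e^{2Du/K}$ is therefore of constant order. Together with (17), this gives
$$e^{2G}\asymp d+t-t_2,\qquad B\asymp\frac{d}{d+t-t_2}.$$
Between $t_2$ and $T^*$, whichever comes first, we have $B\asymp\Lambda\asymp1$ and $e^{2G}\asymp d$. So we may replace $t_2$ by $T^*$.

The error in $\beta=B+O(\sigma)$ is at most $B/2$. Before $t_1$ this holds because $B\ge1$, and after $t_1$ it follows from (17). This proves all the claims about $\beta$.

**The loss.** Write $\zeta^{(k)}=\zeta-b_ky_k$, which is centered and independent of $\xi_k$. By Taylor's theorem,
$$c_k\hat s-s^*=r+cJ\zeta^{(k)}+O\big(\iota+|b_k|\|y_k\|+\|\zeta\|^2\big).$$
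The triangle inequality in $L^2$ and the moment bounds in Appendix G give
$$\sqrt{\mathrm{Err}_1}=\big(\|r\|^2+c^2\operatorname{tr}(\Sigma J^2)\|b\|^2\big)^{1/2}+O(\chi+\iota).$$
Here $\|r\|\asymp e^{-G}$ and $c^2\operatorname{tr}(\Sigma J^2)\asymp1$. The terms $v,\chi,\iota$ are $O(\sigma)$, which is a small multiple of $e^{-G}$ when $G_0$ is large. Hence
$$\mathrm{Err}_1\asymp e^{-2G}+\beta^2/d.$$
The three phases now give the stated rates. On $[t_1,T^*]$ we use $\kappa/t\le e^{-2G}\le C\beta^2/d$.

**The content block.** For $t\ge T_0$, equation (5) gives $\partial^+v\le-\kappa v+C\delta$. With Lemma D.3, this shows that $v=O(\delta)$. Hence $\|b\|\le C\delta(1+B)\le C\delta G$, while $\|\Theta\|_F\ge\kappa g\ge\kappa G$. The first conclusion follows from this and Lemma D.1. ∎

## E Proof of Theorem 3.2

On the input $\rho X$, the logits of column $i$ are $\theta+\rho^2\beta\mathbf e+\rho^2\zeta$. Let $s^\rho=\mathcal S(\theta+\rho^2\beta\mathbf e)$. Since softmax is Lipschitz,
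$$\sqrt{\mathrm{Err}_\rho}=\|cs^\rho-s^*\|+O\big(\beta/\sqrt d+\sigma\big).\tag{18}$$
The three class values of $s^\rho$ are proportional to $(e^{a_\rho},1,\varepsilon)$, where $a_\rho=a+(\rho^2-1)\beta$. We claim that
$$\|cs^\rho-s^*\|\asymp\varepsilon+(|a_\rho|\wedge1)\asymp\varepsilon+(\beta\wedge1).$$
The first upper bound uses $c=1+O(\varepsilon)$. The lower bound uses $|s_0^\rho-s_1^\rho|\ge\kappa(|a_\rho|\wedge1)$, together with $s_2^\rho\ge\kappa\varepsilon$ when $|a_\rho|\le1$. The second comparison uses $|a|\le\varepsilon$ and $\rho\ne1$.

Since $\beta=O(\log d)$, the error in (18) is a small multiple of $\varepsilon+(\beta\wedge1)$ for large $G_0$ and $d$. The first conclusion now follows from Appendix D.4.

In the limit of the second conclusion, $\Lambda(t)\to\infty$. Hence $\beta\to\infty$, while $\varepsilon,\sigma,\beta/\sqrt d\to0$. So $s^\rho\to\mathbf e$ for $\rho>1$, and $s^\rho\to(Ks^*-\mathbf e)/(K-1)$ for $0\le\rho<1$. The squared distances from these limits to $s^*$ are $(K-1)/K$ and $1/(K(K-1))$. The case $\rho=0$ describes $\mathcal S(\Theta)$.

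For $t\ge T^*$, we have
$$\|b\|_\infty\le\beta/d+v=O(1/n),\qquad \max_k|c_k-1|+\|s-s^*\|=O(n^{-1/2}).$$
On any input $\tilde X$, the logits differ from $\phi$ by $O(\beta+\|b\|_\infty\|\tilde X\|_F^2)$. Also $\|(W_V-V^*)\tilde X\|_F\le\max_k|c_k-1|\,\|V^*\tilde X\|_F$. These bounds give the third conclusion. ∎

## F Proof of Theorem 3.3

All the $\lambda_k$ are equal, so by symmetry $b_k=\beta/d$ and all the $c_k$ coincide. In this appendix, $c$ denotes their common value. Put $\Gamma=X^\top X/d$ and $\hat r=c\hat s-\mathbf e$. Then
$$\hat s=\mathcal S(\theta+\beta\Gamma\mathbf e),\qquad \ell=\tfrac12\mathbb E[\hat r^\top\Gamma\hat r],$$
and (2) becomes
$$-\dot\ell=\gamma\|p\|^2+D(\partial_c\ell)^2+\gamma Dd\,(\partial_\beta\ell)^2.\tag{19}$$
Fix a small constant $\eta$, and let $\mathcal G=\{\|\Gamma-I\|\le\eta\}$. Bernstein's inequality gives $\Pr(\mathcal G^c)\le Ce^{-4\kappa_0d}$ for some $\kappa_0>0$.

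**A gradient inequality.** Suppose that $\|\theta\|\le1$ and $\ell\le\eta_2$, where $\eta_2$ is small in terms of $\eta$. Some point of $\mathcal G$ has $\|\hat r\|\le C\sqrt\ell$. Hence $|c-1|=|\mathbf 1^\top\hat r|\le C\sqrt\ell$, and $1-\hat s_0\le C\sqrt\ell$ at that point.

On $\mathcal G$, the self-logit exceeds each other logit by $\beta(1+O(\eta))+O(1)$. It follows that
$$\beta\ge\tfrac14\log(1/\eta_2),\qquad 1-\hat s_0\le\eta\ \text{ on all of }\mathcal G.\tag{20}$$
Let $\hat J=\operatorname{diag}(\hat s)-\hat s\hat s^\top$. Then $\hat J\mathbf e=\hat s_0(\mathbf e-\hat s)$ and $\|\hat J\|\le C(1-\hat s_0)\le C\|\hat r\|$. So on $\mathcal G$,
$$(c-1)\partial_c\hat r-\partial_\beta\hat r=\hat r+(c\hat s_0-1)(\hat s-\mathbf e)-c\hat J(\Gamma-I)\mathbf e=\hat r+O(\eta\|\hat r\|).$$

The integrands defining $\ell$, $\partial_c\ell$, $\partial_\beta\ell$ and $p$ are bounded by $C(1+\|\Gamma\|)^2$, uniformly in $\beta$. By Cauchy–Schwarz, the event $\mathcal G^c$ contributes $O(e^{-2\kappa_0d})$ to each. Therefore, as long as $\ell\ge e^{-\kappa_0d}$,
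$$\ell\le(c-1)\partial_c\ell-\partial_\beta\ell\le C\sqrt\ell\,|\partial_c\ell|+|\partial_\beta\ell|,\qquad \|p\|\le C\ell.$$
With (19), this yields, for a constant $\kappa'>0$,
$$-\dot\ell\ge\kappa'\min\{\ell,\ \ell^2d\},\qquad \|\dot\theta\|\le C\ell.\tag{21}$$

**The positional block.** By Lemmas D.3 and D.4, there is a constant time at which $\ell\le\eta_2$ and $\|\theta\|=O(\log d/d)$. Let $\ell_*=e^{-2\kappa d}$, where $2\kappa\le\kappa_0$. By (21), until $\ell$ reaches $\ell_*$, the vector $\theta$ travels a distance of at most
$$C\int_{\ell_*}^{\eta_2}\Big(1+\frac1{yd}\Big)\mathrm dy\le C(\eta_2+\kappa).$$
After that, (19) and Cauchy–Schwarz bound its movement up to time $e^{\kappa d}$ by $(\gamma\ell_*e^{\kappa d})^{1/2}$, which tends to zero.

Choose $\eta_2$ and $\kappa$ small in terms of $\epsilon$. Then $\|\Theta\|_F\le\epsilon$ up to time $e^{\kappa d}$, so the assumption $\|\theta\|\le1$ never fails. This proves the second conclusion.

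Integrating the first inequality of (21) proves the first conclusion until $\ell$ reaches $\ell_*$. After that it holds because $\ell_*\le1/(td)$.

**The OOD input.** For $\tilde X=[x,2x,\dots,2x]$, the logits of the first column are
$$\theta+\frac{\beta\|x\|^2}{d}(1,2,\dots,2)^\top.$$
By (20), for small $\eta_2$ the self-weight $\tilde s_0$ is at most $1/10$, and $c\ge9/10$. The first output is $c(2-\tilde s_0)V^*x$, while the teacher outputs $V^*x$. Their distance is at least $\frac12\|V^*x\|$. ∎

## G Technical lemma

**Lemma G.1.** Let $\nu$ be one of the functions $1$, $\mathcal S_j(1-\mathcal S_j)$ and $1-\mathcal S_0$. Let $F:\mathbb R^D\to\mathbb R$ and its first two derivatives be $O(\nu)$, and let $\pi$ be a fixed polynomial. If $\|b\|$ is below a small constant, then for $k\ne l$:

(i) $\mathbb E[\pi(\xi_l)F(\phi+\zeta)]=\mathbb E[\pi(\xi_l)]\,F(\phi)+O(\nu(\phi)\chi)$.

(ii) $\mathbb E[y_k\,\pi(\xi_l)F(\phi+\zeta)]=b_k\Sigma\,\mathbb E[\pi(\xi_l)\nabla F(\phi+\zeta)]+O(\nu(\phi)b_k^2)$.

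*Proof.* Each choice of $\nu$ satisfies $\nu(\phi+\phi')\le e^{4\|\phi'\|}\nu(\phi)$. The $y_k$ are independent, centered and sub-exponential. So for small $\|b\|$ we have $\mathbb Ee^{32\|\zeta\|}\le C$, and $\mathbb E\|\zeta\|^j\le C_j\|b\|^j$ for each fixed $j$. The same bounds hold for every partial sum of $\zeta$. By Hölder's inequality, each Taylor remainder below therefore keeps the factor $\nu(\phi)$.

For (i), replacing $\zeta$ by $\zeta^{(l)}=\zeta-b_ly_l$ costs $O(\nu(\phi)|b_l|)$, and the expectation then factorizes. Since $\zeta^{(l)}$ is centered,
$$\mathbb EF(\phi+\zeta^{(l)})=F(\phi)+O(\nu(\phi)\|b\|^2).$$

For (ii), expand $F$ at $\phi+\zeta^{(k)}$ in the increment $b_ky_k$. The zeroth-order term vanishes, because $y_k$ is centered and independent of $(\xi_l,\zeta^{(k)})$. The first-order term is $b_k\Sigma\,\mathbb E[\pi(\xi_l)\nabla F(\phi+\zeta^{(k)})]$. The remainder and the cost of replacing $\zeta^{(k)}$ by $\zeta$ in this term are both $O(\nu(\phi)b_k^2)$. ∎
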